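\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\AAA}{\mathcal{A}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\FW}{\mathsf{FW}}
\newcommand{\TGD}{\mathsf{TGD}}
\newcommand{\TMD}{\mathsf{TMD}}
\newcommand{\rad}{\mathsf{rad}}
\newcommand{\Bell}{\mathsf{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\Toc}{\textsc{Toc-UCRL2}}

\title{A Short Proof of the Regret Bound for Online Markov Decision Processes with Global Concave Rewards}
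\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an agent who acts in an unknown communicating Markov decision process, and who is judged by a concave function of her average vector of outcomes. When the function is smooth, Cheung (2019) proves that the algorithm \Toc{} has anytime regret $\tilde O(1/\sqrt T)$. We give a simpler proof, for the same algorithm and for every value of its gradient threshold. The original proof counts episodes by solving a nonlinear recurrence for their starting times. We instead charge the cost of the threshold procedure to the square root of a counter that the algorithm already maintains, and we bound these square roots by a telescoping sum. The proof quotes only two concentration inequalities. It gives explicit constants, and it leaves no lower-order terms in the smoothness parameter or the threshold. The same argument recovers Cheung's bounds for non-smooth rewards.
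\end{abstract}

\section{Introduction}
In a Markov Decision Process (MDP), each action produces an outcome and also moves the agent to a new state. When outcomes are vectors, a natural goal is to maximize a concave function of their time average. This is the problem of online MDPs with Global concave Rewards (MDPwGR) of \citet{Cheung19a}. The agent has to keep changing her policy in order to balance the coordinates, and every change may cost her a trip across the state space.

Cheung's algorithm \Toc{} works in episodes. In each episode it freezes the gradient of the reward function and follows an optimistic policy for the resulting scalar reward. A counter $\Psi$ adds up the distances between the current gradient and the frozen one. The episode ends when $\Psi$ exceeds a threshold $Q$, or when a visit count has doubled. The main theorem of \citet[Theorem 3.4]{Cheung19a} is an $\tilde O(1/\sqrt T)$ regret bound for smooth rewards.

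We prove this theorem from three observations.
\begin{enumerate}
\item If the reward is linearized \emph{after} each outcome is seen, concavity alone bounds the regret. The gradients that appear are exactly the ones recorded by the counter.
\item Apart from estimation errors, an episode costs a multiple of its final counter $\Psi_m$, plus one trip. By the stopping rule, this is at most a multiple of $\sqrt{\Psi_m}$, plus a term of the kind already present in the estimation errors.
\item For \emph{any} interval $\{n+1,\dots,n'\}$, the square root of the counter is at most a multiple of $\sqrt{n'}-\sqrt n$. These bounds telescope.
\end{enumerate}
Thus we never need to know how many episodes there are, or how long they last. In the original proof this is the step specific to MDPwGR. It extracts the subsequence of episodes ended by the threshold, derives a recurrence $\rho_{j+1}\ge\rho_j+C\sqrt{\rho_j}$, discards an initial segment, and solves the recurrence by an auxiliary induction (Lemma 4.3 and Claim C.2 there). All of this disappears, as does the separate count of doubling episodes. We also dispense with the second-order Frank--Wolfe estimate and with linear programming duality, and we use one martingale in place of two.

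\textbf{Related Literature.} The problem, the algorithm and the theorems are due to \citet{Cheung19a}; see also the conference version \citep{Cheung19b}. His analysis is the closest earlier work, and we know of no simpler proof in the literature. \citet{TarbouriechSPGL20} extend that analysis to a weighted entropy objective with unknown weights. For bandits, the method of \citet{FrankW56} is combined with learning by \citet{AgrawalD14}, \citet{BerthetP17} and \citet{DoDPLU23}. \citet{YuBL26} obtain square-root regret for constrained average-reward MDPs with a different algorithm, based on state augmentation.

Several of our ingredients are known. The first inequality of our proof is the be-the-leader inequality \citep{KalaiV05}, in view of the interpretation of Frank--Wolfe as follow-the-leader by \citet{AbernethyW17}. That interpretation is applied to convex MDPs by \citet{ZahavyODS21}. Within an episode we use, as Cheung does, the UCRL2 argument of \citet{JakschOA10}, with the Bernstein confidence regions and support-size bound of \citet{FruitPLO18}. Our bound on the span of the bias is an optional-stopping form of the argument in \citet[Lemma A.2]{Cheung19a}. We prove all of these where they are needed. Our contribution is the square-root accounting of the threshold procedure, together with the remark that the counter measures exactly the be-the-leader gradients.

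\textbf{Organization of the Paper.} Section \ref{sec:def} sets up the model. Section \ref{sec:alg} recalls the algorithm and states the theorem, and Section \ref{sec:ana} proves it. Section \ref{sec:general} treats non-smooth rewards, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:evi} checks that the planning step of the algorithm terminates.

\textbf{Notation.} We fix a norm $\|\cdot\|$ on $\mathbb R^K$, with dual norm $\|\cdot\|_*$, and put
\[
\kappa:=\max\{\|x\|:x\in[-1,1]^K\}.
\]
For every $\ell_p$ norm, and more generally for every norm that is monotone in the absolute values of the coordinates, $\kappa$ is the norm $\|\mathbf 1_K\|$ of the all-one vector. \citet{Cheung19a} uses $\|\mathbf 1_K\|$ in the role of $\kappa$ throughout. We write $\Delta^\SSS$ for the probability distributions on $\SSS$, and $\spn(h):=\max_s h(s)-\min_s h(s)$ for $h\in\mathbb R^\SSS$. Logarithms are natural.

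\section{Problem Definition of MDPwGR}\label{sec:def}
There is a finite state space $\SSS$ of size $S$, and each state $s$ has a finite action set $\AAA_s$. The number of state-action pairs is written $SA$. A pair $(s,a)$ has a transition distribution $p(\cdot|s,a)$, supported on at most $\Gamma$ states, and a random outcome in $[0,1]^K$ with mean $v(s,a)$. We abbreviate $Ph(s,a):=\sum_{s'}p(s'|s,a)h(s')$. The reward function $g:[0,1]^K\to[0,1]$ is concave and $L$-Lipschitz with respect to $\|\cdot\|$.

\textbf{Dynamics.} At time $t=1,2,\dots$ the agent is in state $s_t$ and picks $a_t\in\AAA_{s_t}$. She then sees an outcome $V_t$ and the next state $s_{t+1}$. Given the past, the joint law of $(V_t,s_{t+1})$ depends only on $(s_t,a_t)$. Its two components may be correlated. The agent is told $g$ and the state and action sets, but neither $v$ nor $p$.

\textbf{Objective.} Put $\bar V_t:=\frac1t\sum_{q=1}^tV_q$ and $\bar V_0:=\mathbf 0_K$. The agent wants $g(\bar V_T)$ to be large at every time $T$.

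\textbf{Reachability.} Starting from $s_1=s$, the travel time to $s'$ is the least $t\ge1$ with $s_{t+1}=s'$.
\begin{assumption}\label{ass:comm}
The MDP is communicating with diameter $D<\infty$: for all $s,s'$, some stationary policy has expected travel time at most $D$ from $s$ to $s'$.
\end{assumption}
Note that $D\ge1$. The agent is not told $D$.

\textbf{Offline Benchmark and Regret.} Consider the probability distributions $x$ on state-action pairs that satisfy
\begin{equation}\label{eq:flow}
\sum_{a\in\AAA_{s'}}x(s',a)=\sum_{s,a}p(s'|s,a)\,x(s,a)\qquad\text{for all }s'\in\SSS .
\end{equation}
Let $x^*$ maximize $g(\sum_{s,a}v(s,a)x(s,a))$ among them, and put $v^*:=\sum_{s,a}v(s,a)x^*(s,a)$. The regret is $\Reg(T):=g(v^*)-g(\bar V_T)$.

\section{Algorithm \Toc{}, and Its Regret Bound}\label{sec:alg}
\textbf{Algorithm.} Algorithm \ref{alg:toc} is the algorithm of \citet{Cheung19a}, without modification. Episode $m$ begins at time $\tau(m)$. Let $N_m(s,a)$ count the visits to $(s,a)$ before that time, and let $N^+_m:=\max\{1,N_m\}$. Let $\hat v_m(s,a)$ and $\hat p_m(\cdot|s,a)$ be the empirical mean outcome and transition frequencies over those visits, both zero if there were none. Define
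\[
\rad_m(x,d;s,a):=\sqrt{\frac{2x\log(12dSA\tau(m)^2/\delta)}{N_m^+(s,a)}}+\frac{3\log(12dSA\tau(m)^2/\delta)}{N_m^+(s,a)} .
\]
The confidence regions are
\begin{align*}
H^v_m(s,a)&:=\{\bar v\in[0,1]^K:\ |\bar v_k-\hat v_{m,k}(s,a)|\le\rad_m(\hat v_{m,k}(s,a),K;s,a)\ \ \forall k\},\\
H^p_m(s,a)&:=\{\bar p\in\Delta^\SSS:\ |\bar p(s')-\hat p_m(s'|s,a)|\le\rad_m(\hat p_m(s'|s,a),S;s,a)\ \ \forall s'\}.
\end{align*}

\begin{algorithm}[t]
\caption{\Toc{} \citep{Cheung19a}}\label{alg:toc}
\begin{algorithmic}[1]
\State Given $\delta\in(0,1)$, a threshold $Q>0$ and an OCO oracle, set $t\gets1$.
\For{$m=1,2,\dots$}
\State Set $\tau(m)\gets t$, $\Psi\gets0$, and $\nu_m(s,a)\gets0$ for every pair $(s,a)$.
\State Obtain the policy $\pi_m$ from the EVI oracle.
\While{$\Psi\le Q$ and $\nu_m(s_t,\pi_m(s_t))<N^+_m(s_t,\pi_m(s_t))$}
\State Play $a_t=\pi_m(s_t)$, see $V_t$ and $s_{t+1}$, and obtain $\theta_{t+1}$ from the OCO oracle.
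\State Add $\|\theta_{t+1}-\theta_{\tau(m)}\|_*$ to $\Psi$, add $1$ to $\nu_m(s_t,a_t)$, and set $t\gets t+1$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{OCO Oracle.} An online convex optimization (OCO) oracle supplies vectors $\theta_t$ with $\|\theta_t\|_*\le L$, where $\theta_t$ is computed from what was seen in the first $t-1$ steps. The Frank--Wolfe oracle $\FW$ uses
\[
\theta_{t+1}=-\nabla g(\bar V_t),\qquad t\ge0 .
\]

\textbf{EVI Oracle.} Extended Value Iteration \citep{JakschOA10} uses the operator
\begin{equation}\label{eq:bell}
(\Bell_mu)(s):=\max_{a\in\AAA_s}\ \max_{\bar v\in H^v_m(s,a),\ \bar p\in H^p_m(s,a)}\left\{(-\theta_{\tau(m)})^\top\bar v+\bar p^\top u\right\}.
\end{equation}
It computes $u_0=0$ and $u_{i+1}=\Bell_mu_i$, up to the first $i$ with $\spn(u_{i+1}-u_i)\le1/\sqrt{\tau(m)}$. We call $h_m:=u_i$ the bias. The policy $\pi_m$ picks, in each state, an action that attains the maximum in (\ref{eq:bell}) for $u=h_m$.

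\textbf{Main Results.} The main theorem concerns smooth rewards.
\begin{definition}
The function $g$ is $\beta$-smooth if it is differentiable and $\|\nabla g(u)-\nabla g(w)\|_*\le\beta\|u-w\|$ for all $u,w\in[0,1]^K$.
\end{definition}
For such a $g$, the Lipschitz property gives $\|\nabla g\|_*\le L$, so $\FW$ is a valid oracle. Put
\begin{gather*}
W:=L\kappa D,\qquad\lambda:=\log\big(12\max\{K,S\}\,SA\,T^2/\delta\big),\\
U(T):=15\,W\sqrt{\Gamma SAT\lambda}+10\,WS^2A\lambda^2+3\sqrt T+S .
\end{gather*}

\begin{theorem}[Theorem 3.4 of \citealp{Cheung19a}, with explicit constants]\label{thm:main}
Let Assumption \ref{ass:comm} hold, and let $g$ be $L$-Lipschitz and $\beta$-smooth. Run \Toc{} with oracle $\FW$ and any $Q>0$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:main}
\Reg(T)\le2\sqrt\beta\left[\sqrt Q+\frac{3LD}{\sqrt Q}\right]\frac{\kappa^{3/2}}{\sqrt T}+\frac{U(T)}T .
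\end{equation}
For $Q=L$, the first term is at most $8\sqrt{\beta L}\,\kappa^{3/2}D/\sqrt T$.
\end{theorem}

Cheung's $\tilde O$ notation hides logarithmic factors and additive terms of order $1/T$ up to logarithms. In that notation, $U(T)/T$ is his second term $\tilde O(L\kappa D\sqrt{\Gamma SA/T})$. The summand $3\sqrt T+S$ comes from the stopping tolerance of EVI. His proof has a term of the same order (his Claim 4.6), which he absorbs into the $\tilde O$. The powers of the logarithm in (\ref{eq:main}) agree with the full bound in his Appendix C.1, and his additive terms $\beta\kappa^2\log T/T$ and $Q\kappa SA\log T/T$ do not arise.

\section{Analysis of \Toc{}}\label{sec:ana}
Concavity places the graph of $g$ below its tangent plane at $\bar V_t$, whose slope is $-\theta_{t+1}$. Use this once at $v^*$ and $t-1$ times at $\bar V_{t-1}$:
\[
g(v^*)+(t-1)g(\bar V_{t-1})-t\,g(\bar V_t)\le(-\theta_{t+1})^\top\left[v^*+(t-1)\bar V_{t-1}-t\bar V_t\right]=(-\theta_{t+1})^\top[v^*-V_t].
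\]
Summing over $t$ gives
\begin{equation}\label{eq:btl}
T\cdot\Reg(T)\le\sum_{t=1}^T(-\theta_{t+1})^\top[v^*-V_t].
\end{equation}
The episodes cut $\{1,\dots,T\}$ into nonempty intervals $I_1,\dots,I_M$, the last of which may be an unfinished episode. At the end of $I_m$, the counter equals
\[
\Psi_m:=\sum_{t\in I_m}\|\theta_{t+1}-\theta_{\tau(m)}\|_* .
\]
We need two facts about $\sum_m\sqrt{\Psi_m}$. The first uses the stopping rule and does not involve smoothness. The second uses smoothness and does not involve the stopping rule.

\begin{proposition}\label{prop:lin}
Let Assumption \ref{ass:comm} hold, and run \Toc{} with any OCO oracle. With probability at least $1-\delta$, for all $T\ge1$,
\[
\sum_{t=1}^T(-\theta_{t+1})^\top[v^*-V_t]\le\kappa\left[\sqrt Q+\frac{3LD}{\sqrt Q}\right]\sum_{m=1}^M\sqrt{\Psi_m}+U(T).
\]
On the same event, the bound also holds with $\theta_t$ in place of $\theta_{t+1}$ on the left.
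\end{proposition}

\begin{lemma}\label{lem:drift}
If $g$ is $\beta$-smooth and the oracle is $\FW$, then $\sum_{m=1}^M\sqrt{\Psi_m}\le2\sqrt{\beta\kappa T}$.
\end{lemma}

Theorem \ref{thm:main} follows by substituting these two bounds into (\ref{eq:btl}).

\subsection{Proof of Lemma \ref{lem:drift}}
Write $I_m=\{n+1,\dots,n'\}$, so that $\theta_{\tau(m)}=-\nabla g(\bar V_n)$. For $t\in I_m$ we have $\bar V_t-\bar V_n=\frac1t\sum_{q=n+1}^t(V_q-\bar V_n)$. This vector has norm at most $\kappa(1-n/t)\le\kappa(1-n/n')$. By smoothness, each of the $n'-n$ summands of $\Psi_m$ is at most $\beta\kappa(n'-n)/n'$. Hence
\[
\sqrt{\Psi_m}\le\sqrt{\beta\kappa}\;\frac{n'-n}{\sqrt{n'}}\le2\sqrt{\beta\kappa}\,\big(\sqrt{n'}-\sqrt n\big),
\]
and the right-hand side telescopes over $m$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:lin}}
Call episode $m$ \emph{good} if $v(s,a)\in H^v_m(s,a)$ and $p(\cdot|s,a)\in H^p_m(s,a)$ for every pair. For $t\in I_m$, put
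\begin{gather*}
\bar N_t:=N^+_m(s_t,a_t),\qquad b_t:=\sqrt{2\Gamma\lambda/\bar N_t}+3S\lambda/\bar N_t,\qquad\epsilon_t:=1/\sqrt{\tau(m)},\\
X_t:=(-\theta_{\tau(m)})^\top[v(s_t,a_t)-V_t]+Ph_m(s_t,a_t)-h_m(s_{t+1}),
\end{gather*}
except that $X_t:=0$ if the episode is not good. We begin with the UCRL2 argument for a single episode.

\begin{lemma}\label{lem:episode}
If episode $m$ is good, then $\spn(h_m)\le W$, and
\[
\sum_{t\in I_m}(-\theta_{\tau(m)})^\top[v^*-V_t]\le W+\sum_{t\in I_m}(X_t+3Wb_t+\epsilon_t).
\]
\end{lemma}

\begin{proof}
Write $y=-\theta_{\tau(m)}$, $h=h_m$ and $\phi=\max_s(\Bell_mh-h)(s)$. The true model is a candidate in (\ref{eq:bell}), so
\begin{equation}\label{eq:feas}
y^\top v(s,a)+Ph(s,a)-h(s)\le\phi\qquad\text{for all }(s,a).
\end{equation}
Let $\rho=\max_{w\in[0,1]^K}y^\top w$. We have $u_1\le u_0+\rho$. The operator $\Bell_m$ is monotone and commutes with adding constants, so $u_{i+1}\le u_i+\rho$ for all $i$, and $\phi\le\rho$. Now (\ref{eq:feas}) gives $Ph(s,a)-h(s)\le\rho-y^\top v(s,a)\le L\kappa$. Thus, under any policy, $h(s_{j+1})-jL\kappa$ is a supermartingale with bounded increments. Start it at $s$ and stop it on reaching $s'$, under the policy of Assumption \ref{ass:comm}. Optional stopping gives $h(s')-h(s)\le L\kappa D=W$.

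Next, average (\ref{eq:feas}) against $x^*$. The terms in $h$ cancel by (\ref{eq:flow}), which leaves $y^\top v^*\le\phi$. By the stopping rule of EVI and the choice of $a_t$, there are $\bar v\in H^v_m(s_t,a_t)$ and $\bar p\in H^p_m(s_t,a_t)$ with
\[
y^\top v^*\le\phi\le y^\top\bar v+\bar p^\top h-h(s_t)+\epsilon_t .
\]
Each radius of $H^v_m(s_t,a_t)$ is at most $b_t$. The $S$ radii of $H^p_m(s_t,a_t)$ sum to at most $b_t$, since $\sum_{s'}\sqrt{\hat p_m(s'|s_t,a_t)}\le\sqrt\Gamma$ by Cauchy--Schwarz. Therefore
\[
y^\top[\bar v-v(s_t,a_t)]\le2L\kappa b_t\le 2Wb_t,\qquad
\bar p^\top h-Ph(s_t,a_t)\le\tfrac12\|\bar p-p(\cdot|s_t,a_t)\|_1\,\spn(h)\le Wb_t .
\]
It follows that $y^\top[v^*-V_t]\le h(s_{t+1})-h(s_t)+X_t+3Wb_t+\epsilon_t$. Summed over $I_m$, the differences of $h$ telescope to at most $W$.
\end{proof}

\textbf{The high-probability event.} We quote two inequalities, valid for every $x>0$.
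\begin{itemize}
\item \citep[Theorem 1]{AudibertMS09} Let $n$ i.i.d.\ variables in $[0,1]$ have mean $\mu$, sample mean $\hat\mu$ and sample variance $\hat\sigma^2$ (normalized by $n$). Then $|\hat\mu-\mu|\le\sqrt{2\hat\sigma^2x/n}+3x/n$ with probability at least $1-3e^{-x}$.
\item \citep{Hoeffding63,Azuma67} A sum of $T$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{2Tx}$ with probability at most $e^{-x}$.
\end{itemize}
View the observations at successive visits to each pair as the initial terms of an i.i.d.\ sequence. For every pair and every $n\ge1$, apply the first inequality with $x=\log(12dSAn^2/\delta)$ to the $d=K$ outcome coordinates, and to the $d=S$ next-state indicators. The total failure probability is at most $\sum_n\delta/(2n^2)$. If nothing fails, every episode is good, because $\hat\sigma^2\le\hat\mu$, $N_m(s,a)\le\tau(m)$, and unvisited pairs have radii above $1$.

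Goodness, $\theta_{\tau(m)}$ and $h_m$ are determined when episode $m$ begins. So the $X_t$ are martingale differences, and $|X_t|\le L\kappa+W\le2W$ by Lemma \ref{lem:episode}. The bound
\begin{equation}\label{eq:azuma}
\sum_{t=1}^TX_t\le2W\sqrt{2T\lambda}
\end{equation}
therefore fails for some $T$ with probability at most $\sum_T\delta/(12T^2)$. The two failure probabilities add up to at most $7\pi^2\delta/72<\delta$. From now on all episodes are good, (\ref{eq:azuma}) holds, and the argument is deterministic.

\textbf{Charging an episode.} Since $\|v^*-V_t\|\le\kappa$, replacing $\theta_{\tau(m)}$ by $\theta_{t+1}$ on the left of Lemma \ref{lem:episode} costs at most $\kappa\Psi_m$. The same is true for $\theta_t$, because $\sum_{t\in I_m}\|\theta_t-\theta_{\tau(m)}\|_*\le\Psi_m$. So both sums in the Proposition are at most
\begin{equation}\label{eq:total}
\sum_{m=1}^M(\kappa\Psi_m+W)+\sum_{t=1}^T(X_t+3Wb_t+\epsilon_t).
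\end{equation}
The key inequality is
\begin{equation}\label{eq:charge}
\kappa\Psi_m+W\le\kappa(Q+3LD)\sqrt{\frac{\Psi_m}Q}+W\sum_{t\in I_m}\frac1{\bar N_t}+W\cdot\mathsf 1(m=M).
\end{equation}
Suppose first that $\Psi_m>Q$. The counter was at most $Q$ before its last increment, and that increment is at most $2L$. So the left side is at most $\kappa(Q+2L+LD)$, which the first term on the right covers. Suppose next that $\Psi_m\le Q$. Then $\kappa\Psi_m\le\kappa Q\sqrt{\Psi_m/Q}$. If $m<M$, the episode ended because some pair was played $N^+_m(s,a)$ times in it, so $\sum_{t\in I_m}1/\bar N_t\ge1$. This proves (\ref{eq:charge}).

\textbf{Summing the errors.} Let step $t\in I_m$ be the $j$th visit overall to its pair. The \textbf{while} condition gives $j\le N_m(s_t,a_t)+\bar N_t\le2\bar N_t$. Summing over $j$ and over pairs, with Cauchy--Schwarz for the second bound, we get
\[
\sum_{t=1}^T\frac1{\bar N_t}\le2SA(1+\log T)\le SA\lambda,\qquad\sum_{t=1}^T\frac1{\sqrt{\bar N_t}}\le\sqrt{8SAT}.
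\]
Hence $\sum_tb_t\le4\sqrt{\Gamma SAT\lambda}+3S^2A\lambda^2$. The same condition gives $t-\tau(m)\le\sum_sN^+_m(s,\pi_m(s))\le\tau(m)+S$. So $\epsilon_t\le\sqrt{2/(t-S)}$ for $t>S$, and $\sum_t\epsilon_t\le S+3\sqrt T$.

Insert these bounds, (\ref{eq:azuma}) and (\ref{eq:charge}) into (\ref{eq:total}). The first term of (\ref{eq:charge}) gives the first term of the Proposition. The rest is at most
\[
W(SA\lambda+1)+2W\sqrt{2T\lambda}+12W\sqrt{\Gamma SAT\lambda}+9WS^2A\lambda^2+S+3\sqrt T\le U(T),
\]
where we used $\lambda\ge2$. This proves Proposition \ref{prop:lin}, and with it Theorem \ref{thm:main}. \hfill$\blacksquare$

\section{Extensions to Non-smooth Concave Rewards}\label{sec:general}
\citet{Cheung19a} handles non-smooth $g$ with two further oracles, and he counts episodes anew for each. With Proposition \ref{prop:lin}, one inequality serves both. Let $\Lambda_T:=\sum_{t=1}^T\|\theta_{t+1}-\theta_t\|_*$ be the length of the oracle's path. The triangle inequality gives $\Psi_m\le|I_m|\sum_{t\in I_m}\|\theta_{t+1}-\theta_t\|_*$, so by Cauchy--Schwarz
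\begin{equation}\label{eq:path}
\sum_{m=1}^M\sqrt{\Psi_m}\le\sqrt{T\Lambda_T}.
\end{equation}

To describe the oracles, let $g^*(\theta):=\max_{w\in[0,1]^K}\{g(w)+\theta^\top w\}$ and $f_t(\theta):=g^*(\theta)-\theta^\top V_t$. If $w_t$ attains the maximum for $\theta_t$, then $z_t:=w_t-V_t$ is a subgradient of the convex function $f_t$ at $\theta_t$, and $\|z_t\|\le\kappa$. Both oracles work in a closed convex set $\Theta\subseteq\{\theta:\|\theta\|_*\le L\}$ that contains the negative of a supergradient of $g$ at each point of the cube. The whole ball is such a set.
\begin{itemize}
\item Oracle $\TGD$ is for the Euclidean norm, with $\Theta$ the whole ball. It starts anywhere in $\Theta$, and $\theta_{t+1}$ is the projection of $\theta_t-\eta_tz_t$ onto $\Theta$, where $\eta_t=L/(\kappa t^{2/3})$.
\item Oracle $\TMD$ takes a horizon $H$ and a mirror map $F$, which is $1$-strongly convex on $\Theta$ with respect to $\|\cdot\|_*$. Put $L'^2=\max_\Theta F-\min_\Theta F$ and $\eta=L'/(\kappa H^{2/3})$. Then $\theta_t$ minimizes $F(\theta)+\eta\,\theta^\top\sum_{q<t}z_q$ over $\Theta$. In the anytime version, \Toc{} is restarted for $j=1,2,\dots$, and run for $H=2^j$ steps with parameter $\delta/2^j$.
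\end{itemize}

\begin{theorem}[Theorems 5.1 and 5.2 of \citealp{Cheung19a}]\label{thm:general}
Let Assumption \ref{ass:comm} hold, let $g$ be concave and $L$-Lipschitz, and let $Q>0$. Put $G=L$ for $\TGD$, and $G=L'$ for the anytime version of $\TMD$. With probability at least $1-\delta$, for all $T\ge1$,
\[
\Reg(T)=O\left(\left[G+\sqrt{GQ}+\frac{\sqrt G\,LD}{\sqrt Q}\right]\frac\kappa{T^{1/3}}\right)+\tilde O\left(\frac{U(T)}T\right).
\]
For $\TGD$ the summand $G$ may be dropped.
\end{theorem}

\begin{proof}
Let $R_T:=\sum_{t\le T}f_t(\theta_t)-\min_\Theta\sum_{t\le T}f_t$. The condition on $\Theta$ gives $\min_\Theta\sum_{t\le T}f_t=Tg(\bar V_T)$. The definition of $g^*$ gives $g(v^*)\le f_t(\theta_t)+(-\theta_t)^\top[v^*-V_t]$. By Proposition \ref{prop:lin} and (\ref{eq:path}),
\begin{equation}\label{eq:general}
T\cdot\Reg(T)\le R_T+\kappa\left[\sqrt Q+\frac{3LD}{\sqrt Q}\right]\sqrt{T\Lambda_T}+U(T).
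\end{equation}

For $\TGD$, projection is nonexpansive, so $\Lambda_T\le\kappa\sum_{t\le T}\eta_t\le3LT^{1/3}$. Online gradient descent with nonincreasing steps, on a set of diameter $2L$ and with subgradients of norm at most $\kappa$, satisfies $R_T\le2L^2/\eta_T+\frac12\kappa^2\sum_{t\le T}\eta_t$ \citep[proof of Theorem 1]{Zinkevich03}. Thus $R_T\le4L\kappa T^{2/3}$, and (\ref{eq:general}) gives the claim. The summand $G=L$ is at most the sum of the other two, by the inequality of arithmetic and geometric means.

Oracle $\TMD$ is follow-the-regularized-leader on the linear losses $z_t$, with a $(1/\eta)$-strongly convex regularizer. It therefore satisfies $\|\theta_{t+1}-\theta_t\|_*\le\eta\kappa$ and $R_T\le L'^2/\eta+\eta\kappa^2T$ \citep[Lemma 2.10 and Theorem 2.11]{ShalevShwartz12}. For $T\le H$, these give $\Lambda_T\le L'H^{1/3}$ and $R_T\le2L'\kappa H^{2/3}$. Now apply (\ref{eq:general}) to each run, with total failure probability at most $\delta$. By concavity, $T\cdot\Reg(T)$ is at most the sum of the resulting bounds. Every run begun by time $T$ has $2^j\le2T$. So the terms in $2^{2j/3}$ sum to $O(T^{2/3})$, and the $O(\log(2T))$ copies of $U$ sum to $\tilde O(U(T))$.
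\end{proof}

\section{Concluding Thoughts}\label{sec:conclusion}
The gradient threshold procedure enters our regret bound through the single quantity $\sum_m\sqrt{\Psi_m}$, and this quantity can be bounded for an arbitrary partition of time. We mention two directions that we have not pursued.

\textbf{Rewards with Poor Global Smoothness.} Proposition \ref{prop:lin} depends only on the gradients along the realized trajectory. It may therefore be useful for objectives such as the smoothed entropy, whose worst-case smoothness constant is large.

\textbf{Dependence on the Diameter.} For scalar rewards, the variance analysis of \citet{FruitPL20} replaces $D$ by $\sqrt D$ in the leading term. It would be interesting to combine that analysis with (\ref{eq:charge}).

\appendix
\section{Termination of the EVI Oracle}\label{app:evi}
Algorithm \ref{alg:toc} is well defined only if EVI stops. \citet{Cheung19a} quotes this from \citet{JakschOA10}, whose confidence regions have a different shape, so we include a direct check.

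Fix an episode $m$ and put $\alpha=1/\tau(m)$. Each $H^p_m(s,a)$ is a nonempty polytope, and all its radii exceed $\alpha$. Suppose that $u\in\mathbb R^\SSS$ has a unique largest coordinate $s^\circ$, and that $\bar p$ maximizes $\bar p^\top u$ over $H^p_m(s,a)$. We claim that $\bar p(s^\circ)\ge\alpha$. Otherwise $\bar p(s^\circ)$ is below its upper limit. By optimality, every other coordinate is then at its lower limit, which is the positive part of $\hat p_m(s'|s,a)$ minus its radius. These lower limits sum to at most $1-\alpha$, a contradiction.

The operator $\Bell_m$ is continuous. Finitely many hyperplanes cut $\mathbb R^\SSS$ into open cells, on each of which $\Bell_m$ is affine and $s^\circ$ is unique and constant. By the claim, the linear part on each cell is a stochastic matrix with a column whose entries are all at least $\alpha$. Such a matrix multiplies the span of any vector by at most $1-\alpha$. Splitting the segment from $u$ to $u'$ into pieces that lie in closures of cells gives
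\[
\spn(\Bell_mu-\Bell_mu')\le(1-\alpha)\,\spn(u-u').
\]
Hence $\spn(u_{i+1}-u_i)\to0$, and EVI stops after finitely many iterations. \hfill$\blacksquare$

\end{document}
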